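\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=2.8cm]{geometry}

\newenvironment{pf}{\begin{description}\item[Proof.]}{\item[$\Box\Box\Box$]\mbox{}\end{description}}
\newcommand{\Pw}{\mathcal{P}}
\newcommand{\co}{{\sim}}
\newcommand{\wD}{DmBL$_\ast$}
\newcommand{\RD}{DmBL$_R$}

\begin{document}

\title{Enriching the Deterministic modal Bayesian Logic:\\
a doubly exponential lower bound, and an example of matching order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dambreville asked whether laws of the Conditional Event Algebras can be added to his logic DmBL.
This paper measures how far such an enrichment by axiom schemes can go.
Over $n$ possible worlds, the non nested conditionals generate an algebra with $n!$ atoms in the product space model, and with $2^{\Theta(2^n\log n)}$ atoms in DmBL.
It is proved that at least $2^{2^{n-3}}$ atoms remain in every extension of DmBL which allows three possible worlds.
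Such an extension has no new non nested law with at most two antecedents.
The same holds for the extensions of the weak logic \wD{} which carry a non trivial probability.
Conversely, an extension of DmBL is constructed which has at most $2^{3\cdot2^{n-3}}$ atoms for large $n$, and over which every classical probability still extends.
Thus new laws do exist, and the lower bound is optimal up to a factor $3$ in the exponent.
Two examples show that the lower bound fails when its hypotheses are relaxed.
\end{abstract}

\section{Introduction}
The Deterministic modal Bayesian Logic, DmBL, was introduced by Dambreville~\cite{D05}.
Its conditional $(\psi|\phi)$ may be nested freely, and it satisfies $P\bigl((\psi|\phi)\bigr)P(\phi)=P(\phi\wedge\psi)$ without falling under Lewis' triviality~\cite{Lewis}.
It comes with a relation of logical independence, which is symmetric in DmBL and obeys weaker axioms in the variant \wD.
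The weak axioms were later given an algebraic treatment in~\cite{D11}.

The price of this freedom is that the logic says very little about conditionals with different antecedents.
The Conditional Event Algebras (CEA) say much more~\cite{GMN}.
For instance, the algebra DGNW, the product space algebra and the Boolean algebra of conditionals of~\cite{FGH} all satisfy the \emph{chain rule}
\begin{equation}\label{chain}
(\eta|\phi\wedge\psi)\wedge(\psi|\phi)\equiv(\psi\wedge\eta|\phi)\;.
\end{equation}
The conclusion of~\cite{D05} expects that DmBL can be enriched by further axioms, and asks whether equivalences of DGNW or of another CEA can be recovered in this way.

The closest earlier answer is Stalnaker's theorem~\cite{Stalnaker,HH}: an unrestricted conditional which obeys his logic, and in particular~(\ref{chain}), has only trivial Bayesian probabilities.
In the other direction, van Fraassen~\cite{vF} and Bacon~\cite{Bacon} built Bayesian conditionals for weaker logics, without the independence axioms of DmBL.
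These results decide particular systems.
They do not bound what all the possible additional axioms can achieve.

Such a bound is proved here.
Call a proposition \emph{flat} if it is a Boolean combination of classical propositions and of non nested conditionals.
For a logic $L$, let $N_L(n)$ be the number of atoms of the algebra of flat propositions over $n$ possible worlds.
The more flat laws $L$ proves, the smaller is $N_L$.
In the product space algebra the atoms are the $n!$ rankings of the worlds.
An \emph{extension} is obtained by adding any set of axiom schemes, nested or not.
A logic, or a probability, is \emph{non trivial} if it allows three exclusive possibilities.

\paragraph{Theorem 1 (lower bound).}
\emph{Let $L$ be a non trivial extension of DmBL, or an extension of \wD{} which carries a non trivial probability. Then}
$$\log_2N_L(n)\ge 2^{n-3}\qquad\mbox{\emph{for all }}n\ge3\;.$$
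\emph{Moreover, every flat theorem of $L$ is true for the rankings, and every flat theorem of $L$ with at most two antecedents is already a theorem of \wD.}

\paragraph{Theorem 2 (example).}
\emph{There is an extension \RD{} of DmBL, over which every classical probability extends, and such that}
$$\log_2N_{\mathrm{DmBL}_R}(n)\le 3\cdot2^{n-3}\qquad\mbox{\emph{for all large }}n\;.$$
\emph{For DmBL itself, $\log_2N_{\mathrm{DmBL}}(n)=(1+o(1))\,2^{n-1}\log_2n$. In particular, \RD{} has flat theorems which DmBL does not prove.}

\paragraph{Theorem 3 (role of the hypotheses).}
\emph{There is a non trivial extension $L$ of \wD{} with $\log_2N_L(n)=O(n^4\log n)$.
If the independence axiom b6.weak.A is dropped, there is a model with a non trivial Bayesian probability for which the corresponding count is $2^{O(n^2\log n)}$.}
\bigskip

Section~\ref{Sdef} recalls the logics and defines $N_L$.
Theorem~1 is derived in section~\ref{Sthm}.
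The models are constructed in section~\ref{Smod}, and their probabilities are considered in section~\ref{Sprob}.
Two proofs about the construction are deferred to the appendices.

\section{Definition of the logics}\label{Sdef}
\paragraph{Language, rules and axioms.}
Propositions are built from atoms $\theta_1,\theta_2,\dots$ by the Boolean connectives, the modality $\Box$ and the conditional $(\psi|\phi)$, whose \emph{antecedent} is $\phi$.
The \emph{classical} propositions use the Boolean connectives only.
The independence $\psi\times\phi$ stands for $\Box\bigl((\psi|\phi)\leftrightarrow\psi\bigr)$, and $\phi\equiv\psi$ means $\vdash\phi\leftrightarrow\psi$.
With the labels of~\cite{D05}, DmBL adds the following schemes to the modal logic $T$:
\begin{description}
\item[\quad b1.] $\Box(\phi\rightarrow\psi)\rightarrow\bigl(\Box\neg\phi\vee\Box(\psi|\phi)\bigr)$,
\item[\quad b2.] $(\psi\rightarrow\eta|\phi)\rightarrow\bigl((\psi|\phi)\rightarrow(\eta|\phi)\bigr)$,
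\item[\quad b3.] $(\psi|\phi)\rightarrow(\phi\rightarrow\psi)$,
\item[\quad b4.] $\neg(\neg\psi|\phi)\leftrightarrow(\psi|\phi)$,
\item[\quad b6.] $(\psi\times\phi)\leftrightarrow(\phi\times\psi)$.
\end{description}
In \wD, the scheme b6 is replaced by two of its consequences:
\begin{description}
\item[\quad b6.weak.A.] $(\psi\times\neg\phi)\leftrightarrow(\psi\times\phi)$,
\item[\quad b6.weak.B.] $\Box(\psi\leftrightarrow\eta)\rightarrow\Box\bigl((\phi|\psi)\leftrightarrow(\phi|\eta)\bigr)$.
\end{description}
The following theorems of \wD{} are quoted from~\cite[section 3]{D05}:
\begin{description}
\item[\quad t1.] $\vdash\Box\neg\phi\vee\Box(\phi|\phi)$,
\item[\quad t2.] $\vdash\Box\neg\phi\rightarrow(\psi\times\phi)$,
\item[\quad t3.] $\vdash\Box(\psi\leftrightarrow\eta)\rightarrow\Box\bigl((\psi|\phi)\leftrightarrow(\eta|\phi)\bigr)$,
\item[\quad t4.] $(\cdot|\phi)$ commutes with the Boolean connectives, up to $\equiv$,
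\item[\quad t5.] $(\psi|\phi)\wedge\phi\equiv\phi\wedge\psi$ and $\vdash(\psi|\phi)\times\phi$.
\end{description}

\paragraph{Extensions.}
An \emph{extension} of DmBL or of \wD{} is a set $L$ of propositions which contains the theorems of that logic and is closed under modus ponens, necessitation and substitution.
It is \emph{non trivial} if $\Diamond(\theta_1\wedge\theta_2)\wedge\Diamond(\theta_1\wedge\neg\theta_2)\wedge\Diamond\neg\theta_1$ is consistent in $L$.

As in~\cite{D05}, a \emph{probability over $L$} is a finitely additive probability $P$ on the propositions modulo $L$, such that $P(\phi\wedge\psi)=P(\phi)P(\psi)$ whenever $\phi\times\psi\in L$.
It is \emph{non trivial} if three pairwise exclusive propositions have positive probability.

\paragraph{Conditional models.}
A \emph{conditional model} is a Boolean algebra $M$ with maps $f_A:M\to M$, for $A\in M$, such that:
\begin{description}
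\item[\quad M1.] each $f_A$ is a Boolean endomorphism, and $f_0$ is the identity,
\item[\quad M2.] $f_A(A)=1$ if $A\ne0$,
\item[\quad M3.] $A\wedge f_A(C)=A\wedge C$.
\end{description}
The model is \emph{weak} if $f_A(C)=C$ implies $f_{\neg A}(C)=C$.
It is \emph{symmetric} if $f_A(C)=C$ implies $f_C(A)=A$.
A symmetric model is weak, because $f_C$ fixes $\neg A$ as soon as it fixes $A$.
A finitely additive probability $P$ on $M$ is \emph{Bayesian} if $P(f_A(C))P(A)=P(A\wedge C)$ for all $A,C$.

Propositions are evaluated by reading $(C|A)$ as $f_A(C)$, and $\Box C$ as $1$ if $C=1$ and as $0$ otherwise.
A proposition is \emph{valid} if its value is $1$ under every assignment of the atoms.
By the model transfer of~\cite[section 4.1]{D05}, the propositions valid in a class of weak models form an extension of \wD.
They form an extension of DmBL if the models are symmetric.

\paragraph{Types.}
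Write $[n]=\{1,\dots,n\}$.
A \emph{type} on $[n]$ is a map $\sigma$ which selects an element $\sigma(S)\in S$ in each non empty $S\subset[n]$, in such a way that the \emph{actual world} $o=\sigma([n])$ is selected whenever $o\in S$.
A \emph{ranking} is a linear order.
It defines the type which selects the first element of each set.

Let $x_i=\theta_i\wedge\bigwedge_{j<i}\neg\theta_j$ for $i<n$, let $x_n=\bigwedge_{j<n}\neg\theta_j$, and let $x_S=\bigvee_{i\in S}x_i$.
The same subscript notation is used for all joins and unions.
Set
$$\tau_\sigma=\bigwedge_{\emptyset\ne S\subset[n]}(x_{\sigma(S)}|x_S)\;.$$
An \emph{$L$-type} is a type $\sigma$ such that $\neg\tau_\sigma\notin L$.
\underline{The number of $L$-types on $[n]$ is denoted $N_L(n)$.}

In a conditional model, a \emph{partition} is a family $X_1,\dots,X_n$ of disjoint non zero elements with join $1$.
The \emph{cell} of $\sigma$ is $\bigwedge_Sf_{X_S}(X_{\sigma(S)})$.
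By M1--M3, the cells of the types are disjoint, their join is $1$, and the cell of $\sigma$ lies below $X_o$.
The model \emph{realizes} $\sigma$ if this cell is non zero for some partition.
Since $(x_i|x_i)$ has value $0$ when $x_i$ does, this happens exactly when $\neg\tau_\sigma$ is not valid.

\paragraph{Discussion.}
A \emph{situation} is a list of $n$ distinct truth assignments to finitely many atoms, together with a type $\sigma$ on $[n]$.
It gives a truth value to each flat proposition on these atoms.
A classical proposition is evaluated at $o$.
The conditional $(\psi|\phi)$ takes the value of $\psi$ at $\sigma(S)$, where $S$ is the set of the worlds satisfying $\phi$, or at $o$ if $S$ is empty.
The types are thus the rows of the truth tables for conditionals, and $N_L(n)$ counts the rows which $L$ does not exclude.

\section{Logical theorems}\label{Sthm}
\paragraph{Models of an extension.}
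\emph{Let $L$ be an extension of \wD.
Any proposition consistent in $L$ takes a non zero value in some weak model which validates $L$.
This model is symmetric if $L$ extends DmBL.
If $L$ carries a non trivial probability, then some weak model validating $L$ carries a non trivial Bayesian probability.}
\begin{pf}
By t2, $\vdash\Box\neg\phi\rightarrow\Box\neg(\phi|\phi)$.
With t1, this gives $(\phi|\phi)\equiv\Diamond\phi$.
The same two theorems then read $\vdash\Box\neg\phi\rightarrow\Box\Box\neg\phi$ and $\vdash\Diamond\phi\rightarrow\Box\Diamond\phi$.

Let $\Gamma$ be a maximal $L$-consistent set.
Identify $\phi$ and $\psi$ when $\Box(\phi\leftrightarrow\psi)\in\Gamma$.
The classes form a Boolean algebra $M$, in which the members of $\Gamma$ are non zero.
By the two theorems just obtained, the class of $\Box\phi$ is $1$ if the class of $\phi$ is $1$, and is $0$ otherwise.
The conditional passes to $M$ by t3 and b6.weak.B.
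Now M1 follows from t4 and t2, M2 from t1, and M3 from t5.
The model is weak by b6.weak.A, and symmetric under b6.
Every assignment in $M$ comes from a substitution, so that $M$ validates $L$.

Let $P$ be a probability over $L$.
Choose $\Gamma$ so that it contains all the propositions of probability $1$.
The proposition $\Box\phi\times\Box\phi$ is valid in all weak models, hence is a theorem by the first part.
Thus $P(\Box\phi)\in\{0,1\}$, and $\Box\phi\in\Gamma$ implies $P(\Box\phi)=1$, hence $P(\phi)=1$.
Therefore $P$ passes to $M$.
It is Bayesian by t5.
\end{pf}
\emph{Corollary (truth tables). A flat proposition belongs to $L$ if and only if it is true in every situation whose type is an $L$-type.}
\begin{pf}
An assignment of finitely many atoms in a model amounts to a partition labelled by distinct truth assignments.
The value of a flat proposition is the join of the cells of the types at which it is true.
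By the previous result, $L$ is the set of the propositions valid in its weak models, and the $L$-types are the types realized in these models.
\end{pf}

\paragraph{Transfer across an antecedent.}
\emph{In a weak model, let $A\ne0,1$, and set $t_A(W)=A\wedge f_{\neg A}(W)$ for $W\le\neg A$.
Then $t_A$ is a Boolean isomorphism from $[0,\neg A]$ onto $[0,A]$, and}
\begin{equation}\label{adj}
W\le f_A(C)\iff t_A(W)\le C\;.
\end{equation}
\emph{If $P$ is Bayesian and $P(A)<1$, then}
\begin{equation}\label{scale}
P(t_A(W))=P(W)\,\frac{P(A)}{1-P(A)}\;.
\end{equation}
Interpretation: $t_A(W)$ is the set of the worlds which the antecedent $A$ selects from the worlds of $W$.
\begin{pf}
By M1 and M2, $f_A(C)=f_A(A\wedge C)$.
With M3, it follows that $f_Af_A=f_A$, and likewise for $\neg A$.
Since the model is weak, $f_{\neg A}f_A=f_A$ and $f_Af_{\neg A}=f_{\neg A}$.
Hence
\begin{equation}\label{fix}
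f_A(t_A(W))=f_{\neg A}(W)=W\vee t_A(W)\;.
\end{equation}
Meeting with $\neg A$ gives $t_{\neg A}t_A(W)=W$.
The roles of $A$ and $\neg A$ can be exchanged, so $t_A$ and $t_{\neg A}$ are increasing and mutually inverse.

If $t_A(W)\le C$, then $W\le f_A(C)$ by~(\ref{fix}).
If $W\le f_A(C)$, then $t_A(W)\le A\wedge f_{\neg A}f_A(C)=A\wedge C$.
Finally, (\ref{scale}) follows from~(\ref{fix}) and $P(f_{\neg A}(W))=P(W)/(1-P(A))$.
\end{pf}
\emph{Corollary (splitting). A weak model with more than four elements is atomless.
If it carries a non trivial Bayesian probability, every element of positive probability has parts of arbitrarily small positive probability.}
\begin{pf}
If $A\neq 1$ is an atom, so is $\neg A$, and the model has four elements.

Let $E_1,E_2,E_3$ be a partition into elements of positive probability, and let $P(D)>0$.
After shrinking $D$ and renumbering, $D\le E_1$.
By~(\ref{scale}), $t_D(E_2)$ and $t_D(E_3)$ are disjoint parts of $D$ of positive probability.
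One of them has probability at most $P(D)/2$, and the argument can be repeated.
\end{pf}

For the rest of this section, $L$ is as in Theorem~1.
It has therefore an atomless model $M$ of one of two kinds:
\begin{description}
\item[\quad Case S.] $M$ is symmetric. An element is called \emph{positive} if it is non zero.
\item[\quad Case P.] $M$ is weak and carries a non trivial Bayesian probability $P$. An element is called \emph{positive} if its probability is positive.
\end{description}

\paragraph{Separation.}
\emph{Let $A,B$ be distinct and non zero, with $P(A)\ne P(B)$ in case P.
Every positive $W\le\neg A\wedge\neg B$ contains a positive $W'$ such that $t_A(W')\wedge t_B(W')=0$.}
\\[5pt]
Interpretation: two such antecedents never agree on the selected world throughout a positive proposition.
\begin{pf}
It is first shown that $t_A(W)$ and $t_B(W)$ differ by a positive element.
In case P, this comes from~(\ref{scale}).

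In case S, assume $t_A(W)=t_B(W)$, and set $C=W\vee t_A(W)\ne0$.
By~(\ref{fix}), both $f_A$ and $f_B$ fix $C$.
By symmetry, $f_C$ fixes $A$ and $B$, hence also their symmetric difference $E$.
But $C\le(\neg A\wedge\neg B)\vee(A\wedge B)$.
Thus $E=f_C(E)=f_C(C\wedge E)=0$, which contradicts $A\ne B$.

After exchanging $A$ and $B$ if necessary, $t_A(W)\wedge\neg t_B(W)$ is positive.
Its preimage $W'$ under $t_A$ is as required.
\end{pf}

\paragraph{Ranked blocks.}
\emph{For any $m\ge1$, there are disjoint positive elements $W,Y_1,\dots,Y_m$ such that}
$$W\le f_{Y_T}(Y_{\min T})\qquad\mbox{\emph{for every non empty }}T\subset[m]\;.$$
\emph{In case P, they can be chosen so that the numbers $P(Y_T)$ are pairwise distinct.}
\begin{pf}
Let $R=2^m+2$.

\emph{Case S.}
Take a partition $Z_0,Z_1,\dots,Z_r$, with $r=\sum_{j=1}^mR^{m-j}$.
Let $W\le Z_0$ be a non zero cell, and let $\rho$ be its type.
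Divide $[r]$ uniformly at random into sets $I_1,\dots,I_m$ with $|I_j|=R^{m-j}$.

Fix $T$ and condition on the union $I_T$.
Then $\rho(I_T)$ is a fixed element of $I_T$, which belongs to $I_j$ with probability $|I_j|/|I_T|$ for each $j\in T$.
It is thus outside $I_{\min T}$ with probability at most $1/(R-1)$.
There are fewer than $R-1$ sets $T$.
Hence some division satisfies $\rho(I_T)\in I_{\min T}$ for all $T$.
Take $Y_j=Z_{I_j}$.

\emph{Case P.}
By splitting, choose disjoint positive $Y_j$ with $P(Y_1)\le1/R$ and $P(Y_{j+1})\le P(Y_j)/R$.
The sums $P(Y_T)$ are distinct.
The element $Y_{[m]}$ and the $2^m-1$ elements $\neg f_{Y_T}(Y_{\min T})$ each have probability at most $1/(R-1)$.
Take for $W$ the complement of their join.
\end{pf}

\paragraph{Unavoidable types.}
\emph{Let $\{o\},G_1,\dots,G_m$ be a partition of $[n]$.
For each non empty $T\subset[m]$, choose any $\gamma(T)\in G_{\min T}$.
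Then there is an $L$-type $\sigma$, with actual world $o$, such that $\sigma(G_T)=\gamma(T)$ for all $T$.}
\\[5pt]
Interpretation: the groups are ranked, and inside its first group each antecedent selects a world freely.
No axiom can exclude such a configuration.
\begin{pf}
Take ranked blocks $W,Y_1,\dots,Y_m$, and write $t_T$ for $t_{Y_T}$.
By~(\ref{adj}), $t_T(W)\le Y_{\min T}$.
Apply the separation to each pair of antecedents $Y_T$ in turn.
After shrinking $W$ in this way, the elements $t_T(W)$ are pairwise disjoint.

Choose $0<W'<W$.
The part of $Y_j$ outside all the $t_T(W')$ contains $t_{\{j\}}(W\wedge\neg W')$, so it is non zero.
Cut it into non zero pieces indexed by $G_j$.
Then add each $t_T(W')$ to the piece of index $\gamma(T)$.
Together with $X_o=\neg Y_{[m]}$, this gives a partition $(X_i)_{i\in[n]}$ with $X_{G_j}=Y_j$.
By~(\ref{adj}),
$$0<W'\le X_o\wedge\bigwedge_Tf_{X_{G_T}}(X_{\gamma(T)})\;.$$
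Any type whose cell meets $W'$ is as required.
\end{pf}

\paragraph{Derivation of Theorem 1.}
The three assertions correspond to three choices of the groups.
\begin{pf}
\emph{The bound.}
Take $o=n$, $G_1=\{1,2\}$, and singletons for the $n-3$ other groups.
There are $2^{n-3}$ sets $T$ which contain $1$, each with two choices for $\gamma(T)$.
Different choices give different $L$-types.

\emph{Rankings.}
Take singletons for all the groups.
Then every ranking is an $L$-type, and the truth tables apply.

\emph{Two antecedents.}
Let a flat proposition with at most two antecedents be false in some situation, of type $\sigma$.
It is enough to find an $L$-type with the same actual world $o$, which agrees with $\sigma$ on these antecedents.
An antecedent which is empty or contains $o$ imposes nothing.
If at most one antecedent remains, a ranking is suitable.
Otherwise, let $S$ and $S'$ be the two sets of worlds.
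If $\sigma(S)\notin S'$, take a ranking which begins with $o,\sigma(S),\sigma(S')$.
The case $\sigma(S')\notin S$ is similar.
If both selected worlds lie in $S\cap S'$, apply the previous result with $G_1=S\cap S'$ and singletons for the other groups.
\end{pf}

\paragraph{Comparison with the CEAs.}
The chain rule~(\ref{chain}) has two antecedents.
Each of its two implications fails in a situation with $o=4$, $\sigma(\{1,2,3\})=1$ and $\sigma(\{1,2\})=2$.
Adding either of them therefore makes DmBL trivial.
Unlike Stalnaker's theorem, this conclusion does not involve any probability.

The two equivalences of DGNW singled out in~\cite{D05} are
\begin{align*}
(a|b)\wedge(c|d)&\equiv\bigl(a\wedge b\wedge c\wedge d\,\big|\,(\neg a\wedge b)\vee(\neg c\wedge d)\vee(b\wedge d)\bigr)\;,\\
(a|b)\vee(c|d)&\equiv\bigl((a\wedge b)\vee(c\wedge d)\,\big|\,(a\wedge b)\vee(c\wedge d)\vee(b\wedge d)\bigr)\;.
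\end{align*}
Take $c=b$ and $d=\top$, with $a=\top$ in the first line and $a=\bot$ in the second.
Both lines fail for a ranking of two worlds in which $b$ holds at the second world only.
So each of them also makes DmBL trivial.

\section{Models}\label{Smod}
\subsection{Toward a model with few types}
The lower bound was obtained by fixing the antecedents first, and cutting the consequents afterwards.
The antecedents concerned then belong to a proper subalgebra of the final partition.
This suggests giving a common ranking to all the antecedents which appear at the same time.
Only the older antecedents remain free, and there are geometrically fewer of them.

The construction combines three earlier ideas.
The pairing of a world with a world on the other side of the antecedent is the product step of~\cite[section 4.2]{D05}.
Random rankings underlie the product space algebra~\cite{vF,GMN,FGH}.
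Antecedents are treated level by level in~\cite{Bacon}.
The additional difficulty here is to keep the independence symmetric without losing control of the types.

\subsection{Construction}
\subsubsection{Definition of partial models}
A \emph{partial model} is a finite set $\Omega$, with a subalgebra $D_A$ of $\Pw(\Omega)$ for each $A\subset\Omega$, such that:
\begin{itemize}
\item $C\in D_A$ if and only if $A\in D_C$,
\item there is a \emph{compatible} probability, that is a strictly positive $P$ with $P(A\cap C)=P(A)P(C)$ whenever $C\in D_A$.
\end{itemize}
Write $\co A=\Omega\setminus A$.
The first condition implies $D_A=D_{\co A}$ and $D_\emptyset=D_\Omega=\Pw(\Omega)$.
A set $A\ne\emptyset,\Omega$ is \emph{proper}, and the pair $\{A,\co A\}$ is then a \emph{cut}.
An object attached to a cut is indexed by either of its sides.

For a cut $A$ and $u\in\Omega$, let $O_A(u)$ be the set of the points which lie in the same atom of $D_A$ as $u$, but on the other side of the cut.
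It is non empty, by compatibility.

\paragraph{Initialization.}
Let $\Omega_0$ be a finite set with at least three points, and let $D_A=\{\emptyset,\Omega_0\}$ for each proper $A$.
Every strictly positive probability is compatible.

\paragraph{Families of rankings.}
Given a compatible $P$, a random ranking of $\Omega$ is drawn by sampling from $P$ without replacement~\cite{Luce}.
Equivalently, it is the order of first appearance in a sequence of independent samples from $P$.
Hence the first element of a non empty set $O$ has law $P(\cdot|O)$.

A step uses a set $\Lambda$ of families $\lambda=(\prec_A)$, with one ranking of $\Omega$ for each cut.
There are three kinds of steps:
\begin{description}
\item[\quad Common.] All the rankings are equal. A single ranking is drawn. This kind is used only when $\Omega=\Omega_0$.
\item[\quad Almost common.] All the rankings are equal, with at most one exception. A single ranking is drawn; then one cut is chosen uniformly, and its ranking is drawn again independently.
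\item[\quad Free.] All the families are allowed. The rankings are drawn independently.
\end{description}
In each case the law of $\lambda$ is strictly positive on $\Lambda$, and each $\prec_A$ is a random ranking as above.
The set $\Lambda$ does not depend on $P$.

\paragraph{From one step to the next.}
Set $\Omega'=\Omega\times\Lambda$, with the product probability $P'$.
A set $A\subset\Omega$ is identified with $A\times\Lambda$.
Sets and functions on $\Omega'$ are \emph{old} if they depend only on the first coordinate, and \emph{new} otherwise.
For each cut $A$ of $\Omega$, define
$$v_A(u,\lambda)=\mbox{the $\prec_A$-first element of }O_A(u)\;,\qquad e_A(u,\lambda)=\{u,v_A(u,\lambda)\}\;.$$
Let $E_A$ be the subalgebra of $\Pw(\Omega')$ generated by the map $e_A$.

\subsubsection{Properties of a step}\label{Sprop}
\begin{description}
\item[\quad P1.] The old members of $E_A$ are exactly the members of $D_A$.
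\item[\quad P2.] Under $P'$, the pair $e_A$ is independent of $A$.
\item[\quad P3.] For each cut $A$, let $F_A$ be a real function of $e_A$. If $\sum_AF_A$ is old, then every $F_A$ is old.
\end{description}
\emph{These properties are proved in appendix~\ref{Astep}.}
The exception in an almost common step is there to ensure P3.
\medskip

Applying P3 to $1_C-1_C=0$ shows that a new set $C$ belongs to $E_A$ for at most one cut $A$.
This cut, if it exists, is the \emph{parent} of $C$.
Define $D'_\emptyset=D'_{\Omega'}=\Pw(\Omega')$, and:
\begin{itemize}
\item $D'_A=E_A$ if $A$ is old and proper,
\item $D'_C=\{\emptyset,A,\co A,\Omega'\}$ if $C$ is new with parent $A$,
\item $D'_C=\{\emptyset,\Omega'\}$ if $C$ is new and has no parent.
\end{itemize}
The relation $C\in D'_A$ is symmetric.
For two old sets, this comes from P1.
For an old set and a new set, it is the definition.
Two new sets are never related.
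By P2, $P'$ is compatible.
Hence $\Omega'$ is a partial model, and $D_A\subset D'_A$ for every old $A$.

\subsubsection{Limit}
Iterating gives partial models $\Omega_0,\Omega_1,\dots$
Let $M$ be the increasing union of the algebras $\Pw(\Omega_i)$.
For $A\in M$, let $D^\infty_A$ be the union of its successive algebras $D_A$.

\paragraph{Proposition 1.}
\emph{For $A,C\in M$ with $A\ne\emptyset$, exactly one member $f_A(C)$ of $D^\infty_A$ agrees with $C$ on $A$.
With $f_\emptyset$ the identity, $M$ is a symmetric conditional model.
Every strictly positive probability on $\Omega_0$ extends to a Bayesian probability on $M$.}
\begin{pf}
The successive compatible probabilities define a strictly positive probability on $M$, for which $A$ is independent of every member of $D^\infty_A$.
A member of $D^\infty_A$ which is disjoint from $A$ is thus empty.
This gives the uniqueness.

For the existence, take $A,C\subset\Omega_i$.
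If $A=\Omega_i$, then $C$ itself is suitable.
Otherwise the set $\{e_A\cap A\subset C\}$ belongs to $E_A$ and agrees with $C$ on $A$.
For later use, this means that
\begin{equation}\label{rule}
(u,\lambda)\in f_A(C)\iff v_A(u,\lambda)\in C\qquad\mbox{for }(u,\lambda)\in\Omega_{i+1}\mbox{ with }u\notin A\;.
\end{equation}
Since $D^\infty_A$ is a subalgebra, M1 and M2 follow from the uniqueness.
M3 holds by definition.
Now $f_A(C)=C$ if and only if $C\in D^\infty_A$, so the model is symmetric.
The probability is Bayesian because $f_A(C)$ is independent of $A$.
\end{pf}

\paragraph{Definition.}
The model $\mathcal{F}(\Omega_0)$ uses only free steps.
The model $\mathcal{R}(\Omega_0)$ uses one common step, followed by almost common steps.
\underline{\RD{} is the set of the propositions valid in all the $\mathcal{R}(\Omega_0)$.}
By proposition~1, it is an extension of DmBL.

\subsection{Counting the types}
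\paragraph{Proposition 2.}
\emph{For $n\ge3$, every type on $[n]$ is a DmBL-type. Hence}
$$N_{\mathrm{DmBL}}(n)=n\prod_{k=1}^{n-1}k^{\binom{n-1}{k}}\;,\qquad\log_2N_{\mathrm{DmBL}}(n)=(1+o(1))\,2^{n-1}\log_2n\;.$$
\begin{pf}
Use the partition into singletons in $\mathcal{F}([n])$.
The non empty sets $S\not\ni o$ define distinct cuts, and $O_S(o)=S$.
Choose for each of them a ranking $\prec_S$ which begins with $\sigma(S)$.
By~(\ref{rule}), the point $(o,\lambda)$ lies in the cell of $\sigma$.
The estimate holds because all but $o(2^n)$ subsets of $[n-1]$ have at least $n/4$ elements.
\end{pf}

\paragraph{Proposition 3.}
\emph{Let $c=\sum_{k\ge1}2^{-k}\log_2(1+1/k)$. Then}
$$\log_2N_{\mathrm{DmBL}_R}(n)\le c\,2^{n-1}+O(n^3\log n)\;.$$
\emph{This is proved in appendix~\ref{Acount}.}
\medskip

Bounding the terms with $k\ge3$ gives $c<\frac12+\frac14\log_2\frac32+\frac14\log_2\frac43=\frac34$.
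The two estimates of Theorem~2 follow.
In particular, for all but a vanishing fraction of the types $\sigma$ on $[n]$, the flat law $\neg\tau_\sigma$ belongs to \RD{} and is not a theorem of DmBL.

\subsection{Two models below the bound}
Theorem~3 is established by the next two examples.

\paragraph{A weak model.}
Let $M$ be the algebra of the finite unions of arcs $[a,b)$ of the rational circle $\mathbb{Q}/\mathbb{Z}$.
The boundary points of a proper set $A$ divide the circle into arcs, which lie alternately in $A$ and in $\co A$.
Let $T_A$ exchange the second half of each arc with the first half of the next arc, by increasing affine maps.
This involution preserves $M$ and exchanges $A$ with $\co A$.
Moreover $T_A=T_{\co A}$.

Set $f_A(C)=(A\cap C)\cup T_A(A\cap C)$ for proper $A$, and $f_A(C)=C$ otherwise.
Conditions M1--M3 are immediate.
For proper $A$, the sets fixed by $f_A$ are those invariant under $T_A$, so the model is weak.
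Its valid propositions form a non trivial extension of \wD.
\\[5pt]
\emph{This model realizes $2^{O(n^4\log n)}$ types on $[n]$.}
\begin{pf}
Fix a partition, seen as a colouring of the circle by $[n]$, and a point $w$ in the cell of $\sigma$.
For a non empty $S\not\ni o$, the world $\sigma(S)$ is the colour of $T_{X_S}(w)$.
This point is determined by the two boundary points of $X_S$ which follow $w$ and the two which precede it.

Move forward from $w$.
The first boundary point is the first occurrence of the first colour $c_1\in S$ to be met.
From there, the second is the first occurrence of the first colour $c_2\notin S$ to be met.
So $(c_1,c_2)$ determines these two points.
The map $S\mapsto(c_1,c_2)$ is described by $n$ rankings of the colours: one as seen from $w$, and one for each value of $c_1$.
The same holds backward.

Therefore $\sigma$ is determined by $o$, by $2n$ rankings and by a table $[n]^4\to[n]$.
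There are at most $n\,(n!)^{2n}\,n^{n^4}$ possibilities.
\end{pf}

\paragraph{A Bayesian model without b6.weak.A.}
This example is a variant of Bacon's model~\cite{Bacon}; only the count is added.
A world $w$ is a family of independent uniform labels in $\{1,2,3\}$, indexed by the finite words over $\mathbb{N}^2$.
The words which begin with $(i,j)$ carry a world $w^{i,j}$.
Events are taken modulo null sets.

Finite algebras $M_0\subset M_1\subset\cdots$ are defined recursively.
The label of the empty word generates $M_0$.
If $A\ne0$ first appears in $M_i$, let $s_A(w)$ be the first term of $w,w^{i,0},w^{i,1},\dots$ which lies in $A$, and let $f_A(C)=s_A^{-1}(C)$.
Let $f_0$ be the identity.
Then $M_{i+1}$ is generated by the $f_A(C)$ with $A,C\in M_i$.

By induction, $M_i$ depends only on the label of the empty word and on the $w^{i',j}$ with $i'<i$.
So $A$ is independent of the worlds $w^{i,j}$ used by $s_A$, and $s_A$ has law $P(\cdot|A)$.
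Thus $\bigcup_iM_i$ is a conditional model with a non trivial Bayesian probability.
\\[5pt]
\emph{This model realizes $2^{O(n^2\log n)}$ types on $[n]$.}
\begin{pf}
For a given partition, the subalgebras $\{S:X_S\in M_i\}$ form a chain with at most $n$ distinct members.
On the sets $S$ which appear at level $i$, a realized type is given by one ranking: the order in which the blocks are first met along $w,w^{i,0},w^{i,1},\dots$
There are at most $(n^n\,n!)^n$ possibilities.
\end{pf}

\section{Probabilistic extension}\label{Sprob}
The following property completes the proof of Theorem~2.

\paragraph{Probability extension over \RD.}
\emph{Every probability $\pi$ on the classical propositions is the restriction of a probability over \RD.}
\begin{pf}
For $k\ge2$, let $\Omega_0=\{0,1\}^k$.
Interpret $\theta_1,\dots,\theta_k$ by the coordinates, and the other atoms by $\emptyset$.
Mix the law which $\pi$ induces on $\Omega_0$ with the uniform law, giving weight $1/k$ to the latter.
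By proposition~1, this mixture extends to a Bayesian probability on $\mathcal{R}(\Omega_0)$.

Let $P_k(\phi)$ be the probability of the value of $\phi$.
Since the model validates \RD, this is a probability over \RD.
The language is countable, so a subsequence of $(P_k)$ converges pointwise.
The conditions which define a probability over \RD{} pass to the limit, and the limit extends $\pi$.
\end{pf}

\paragraph{Comparison with the product space algebra.}
Consider a point $(u,\prec)$ of $\Omega_1$ in $\mathcal{R}(\Omega_0)$, and move $u$ to the front of $\prec$.
Let $A,C\subset\Omega_0$, with $A\ne\emptyset$.
By~(\ref{rule}) and M3, the point lies in $f_A(C)$ exactly when the first element of $A$ in the resulting ranking belongs to $C$.
This ranking is distributed as the order of first appearance in an independent sequence.
Hence the conditionals over $\Omega_0$ generate the product space algebra, modulo null sets, with its usual probabilities.

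So the chain rule holds in this model of DmBL for all the classical propositions at once.
It may be adopted as a set of customized axioms in the sense of~\cite{D05}.
What Theorem~1 forbids is its closure under substitution.

\section{Conclusion}
The question of~\cite{D05} has an answer in two parts.
No flat law which fails for the rankings can be added to DmBL as a scheme without making it trivial.
The same is true of every new flat law with at most two antecedents, and of every set of axioms which leaves fewer than $2^{2^{n-3}}$ types.
On the other hand, almost all the types can be excluded simultaneously, while symmetric independence and the probability extension are kept.
The best possible gain is the factor $\log n$ in the exponent.

Two points remain open.
The optimal constant in front of $2^{n-3}$ is only located between $1$ and $3$.
Besides, the new laws of \RD{} are obtained by counting, and no short one is exhibited.
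Can a new flat law with only three antecedents be added to DmBL?

\appendix
\section{Proof: properties of a step}\label{Astep}
To be proved: properties P1, P2 and P3 of section~\ref{Sprop}.
\medskip

In every kind of step, $\prec_A$ ranges over all the rankings.
So for a given $u$, the point $v_A(u,\lambda)$ takes every value in $O_A(u)$.

\paragraph{Proof of P1.}
The two points of $e_A$ lie in the same atom of $D_A$, hence $D_A\subset E_A$.

Conversely, let $C\in E_A$ be old.
Let $u,v$ lie in the same atom $K$ of $D_A$, on opposite sides of the cut.
The map $e_A$ takes the value $\{u,v\}$ both above $u$ and above $v$.
So $u\in C$ if and only if $v\in C$.
Since $K$ meets both sides, it is contained in $C$ or disjoint from $C$.
Hence $C\in D_A$.

\paragraph{Proof of P2.}
Let $a=P(A)$.
Take $u\in K\cap A$ and $v\in K\setminus A$, where $K$ is an atom of $D_A$.
By compatibility, $P(O_A(u))=(1-a)P(K)$ and $P(O_A(v))=aP(K)$.
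The parts of the event $e_A=\{u,v\}$ inside and outside $A$ have the respective probabilities
$$\frac{P(u)P(v)}{(1-a)P(K)}\qquad\mbox{and}\qquad\frac{P(v)P(u)}{a\,P(K)}\;.$$
Their ratio is $a/(1-a)$.
So $A$ has conditional probability $a$ given any value of $e_A$.

\paragraph{Proof of P3.}
Fix $u$, and let $g_A(v)$ be the value of $F_A$ at $e_A=\{u,v\}$, for $v\in O_A(u)$.
It has to be shown that each $g_A$ is constant.

\subparagraph{Almost common or free step.}
Start from a family whose rankings are all equal.
Replace the ranking of the cut $A$ alone by an arbitrary ranking.
The family stays in $\Lambda$.
The sum does not change, and neither does any term other than $F_A$.
Hence $g_A$ is constant.

\subparagraph{Common step.}
The argument is of a kind familiar in the theory of random orderings~\cite{BM}.
Here $\Omega=\Omega_0$.
Index each cut by its side $A$ which does not contain $u$, so that $O_A(u)=A$.
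Assume that some $g_A$ is not constant, and choose such an $A$ minimal for inclusion.
Let $g_A(v)\ne g_A(v')$.

Take a ranking which lists $\co A$, then $v$, then $v'$, then the remaining points.
Exchange $v$ and $v'$.
The first element of a set $B$ can change only if $B\subset A$.
For $B\subsetneq A$, the function $g_B$ is constant.
So the sum changes by $g_A(v')-g_A(v)\ne0$, a contradiction.

\section{Proof: the number of types}\label{Acount}
To be proved: proposition~3.
\medskip

By the definition of \RD, its types are those realized in some $\mathcal{R}(\Omega_0)$.
Let $\sigma$ be realized by a partition $X_1,\dots,X_n$.
Choose $j$ so large that all the $X_k$ are subsets of $\Omega_{j-1}$.
The cell of $\sigma$ is then a subset of $\Omega_j$; choose a point $w$ in it.
Its projections are denoted $u_i\in\Omega_i$, with $u_{i+1}=(u_i,\lambda_i)$.

\paragraph{Levels.}
The subalgebras $\mathcal{B}_i=\{S\subset[n]:X_S\in\Pw(\Omega_i)\}$ increase with $i$, so at most $n$ of them are distinct.
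In what follows, $S$ is a non empty set which does not contain $o$; the other values of $\sigma$ are equal to $o$.
The \emph{level} of $S$ is the least $i$ such that $S\in\mathcal{B}_i$.

For $S$ of level $i$, let $G(S)$ be the atom of $\mathcal{B}_i$ such that $v_{X_S}(u_i,\lambda_i)\in X_{G(S)}$.
By~(\ref{rule}), $w\in f_{X_S}(X_{G(S)})$.
Therefore
\begin{equation}\label{inG}
\sigma(S)\in G(S)\;.
\end{equation}

\paragraph{The map $G$ has a short description.}
Fix a level $i$.
Let $\prec$ be a ranking which is shared in $\lambda_i$ by all the cuts, except at most one.
The exception concerns at most one set $S$, which is recorded together with $G(S)$.

For any other $S$ of level $i$, the point $v_{X_S}(u_i,\lambda_i)$ is the $\prec$-first element of $X_S\cap K$.
Here $K=\Omega_i$ if $i=0$ or if $X_S$ has no parent.
Otherwise, $K$ is the side of the parent of $X_S$ which contains $u_i$.

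At most $n$ parents occur at this level.
Indeed, choose one set $X_S$ for each of them.
These sets are new, so their indicator functions are linearly independent by P3.
But they all lie in the span of the indicator functions of $X_1,\dots,X_n$.

For each parent $A$, record the subalgebra $\{S'\in\mathcal{B}_i:X_{S'}\in E_A\}$.
It tells which sets of level $i$ have that parent.
For each of the at most $n+1$ sets $K$, record the ranking of the atoms $G$ of $\mathcal{B}_i$ according to the $\prec$-first point of $X_G\cap K$.
The atoms with $X_G\cap K=\emptyset$ are put last.
Then $G(S)$ is the first atom contained in $S$, for the ranking attached to its set $K$.

Altogether, $o$, the chain of subalgebras and the map $G$ are described by $O(n^2)$ subsets, partitions and rankings of sets with at most $n$ elements.
There are $2^{O(n^3\log n)}$ such descriptions.
The list of possible descriptions depends neither on $\Omega_0$ nor on the partition.

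\paragraph{Types with a given description.}
Let $k\ge1$.
If $S$ has level $i$ and $|G(S)|>k$, then $\mathcal{B}_i$ has at most $n-k$ atoms.
All these sets $S$ thus belong to one subalgebra with at most $n-k$ atoms, namely the largest such member of the chain.
As they avoid $o$, there are at most $2^{n-k-1}$ of them.

By~(\ref{inG}), at most $\prod_S|G(S)|$ types share a description, and
$$\sum_S\log_2|G(S)|=\sum_{k\ge1}\bigl|\{S:|G(S)|>k\}\bigr|\,\log_2\frac{k+1}{k}\le c\,2^{n-1}\;.$$
Multiplying by the number of descriptions gives proposition~3.

\end{document}
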